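\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\tA}{\widetilde{\mathcal A}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\begin{document}
\title{\sc Supercritical sparse matrices, special symmetric partitions and Cartan subalgebras}
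\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_d$, $d\ge2$, be independent $p\times n$ matrices, where $X_i$ has i.i.d.\ Bernoulli$(\lambda_i/n)$ entries and $p/n\to y\in(0,\infty)$. The joint limiting moments of the sample covariance and cross-covariance matrices $X_iX_j^T$ are sums over special symmetric partitions. We study the von Neumann algebra that these moments define, under the assumption $y(\lambda_1+\dots+\lambda_{d-1})^2>1$.

We show that it is the direct sum of a type I algebra and a II$_1$ factor. The factor has a unique Cartan subalgebra up to unitary conjugacy and has trivial fundamental group. In particular it is not a free group factor. For fixed $y$, the algebra with its trace determines $\lambda_1+\dots+\lambda_d$. The same holds for the adjacency matrices of independent Erd\H{o}s--R\'enyi graphs when $\lambda_1+\dots+\lambda_{d-1}>1$. Thus the tracial algebra generated by $d$ independent graphs of a given mean degree larger than one remembers $d$.
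\end{abstract}

\noindent\textbf{Key words and phrases.} Sparse matrix, sample covariance matrix, Erd\H{o}s--R\'enyi graph, joint convergence, special symmetric partition, Galton--Watson tree, Cartan subalgebra, cost.

\section{Introduction}

A family of $d$ random matrices is said to \textit{converge jointly} if the expected normalised trace of every monomial in them has a limit. When these limits do not grow too fast, they define a von Neumann algebra with a trace. For one symmetric matrix this is the algebra of bounded functions of the limiting spectral distribution (LSD). For several matrices it is noncommutative. Its isomorphism class is what remains of the model once all invertible noncommutative changes of variables are allowed.

For $d$ independent Gaussian Wigner matrices, the limiting moments count non-crossing pair partitions, and the algebra is the free group factor $L(\mathbb F_d)$ \cite{V91}. Voiculescu \cite{V96} proved that it has no Cartan subalgebra. The question whether it determines $d$ is the free group factor problem.

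For sparse matrices other partitions appear. Bose, Saha, Sen and Sen \cite{BSSS} identified them for Wigner matrices and named them \textit{special symmetric}. Bose and Sen \cite{BS} showed that the same class governs sample covariance matrices. The class lies between the non-crossing even partitions and all even partitions, and this is used in \cite{BS} to compare the sparse LSD with free and classical Poisson laws. The two extreme classes describe free variables and commuting variables. We ask what algebra the special symmetric partitions describe.

We answer this for supercritical Bernoulli matrices. Apart from a type I summand, the algebra is a non-amenable II$_1$ factor with exactly one Cartan subalgebra up to unitary conjugacy. The algebra and its trace determine the asymptotic number of independent cycles in the union of the underlying graphs, and hence the total mean degree. This holds however large the mean degrees are, although for large degrees the rescaled limits are close in moments to those of Gaussian matrices.

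The limit acts on a random tree, and the main difficulty is that the algebra is not given the diagonal operators of this tree. We recover some of them from the matrices alone. Rare eigenvalues of one matrix have eigenvectors on rare finite pieces of the tree. Long products of the corresponding spectral projections, linked by a second matrix, single out individual vertices. A zero--one law then shows that these vertices generate the whole space, except for finite-dimensional invariant subspaces.

\section{Main results}

Throughout, $X_1,\dots,X_d$ are independent $p\times n$ matrices with $p/n\to y\in(0,\infty)$. The entries of $X_i$ are i.i.d.\ $Ber(\lambda_i/n)$, where $\lambda_i>0$, and $\lambda=\lambda_1+\dots+\lambda_d$. We also consider the adjacency matrices $A_1,\dots,A_d$ of independent graphs $G(n,\lambda_i/n)$ on a common vertex set.

\begin{definition}(\textit{Special symmetric partition})
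A closed walk of $2k$ steps on a tree induces a partition $\pi$ of $\{1,\dots,2k\}$, in which two steps share a block if they use the same edge. Let $SS(2k)$ be the set of partitions obtained in this way, and let $r(\pi)+1$ be the number of vertices visited at even times.
\end{definition}

By Lemmas 3.1 and 3.3 of \cite{BSSS}, this agrees with the original definition. The counting in \cite{BS} gives
\begin{equation}\label{moments}
\lim_{n\to\infty}\frac1p\,\E\Tr\big(X_{i_1}X_{i_2}^T\cdots X_{i_{2k-1}}X_{i_{2k}}^T\big)
=\sum_{\pi}y^{r(\pi)}\prod_{B\in\pi}\lambda_{i(B)} .
\end{equation}
The sum is over those $\pi\in SS(2k)$ such that $j\mapsto i_j$ has a constant value $i(B)$ on each block $B$. The even joint moments of the $A_i$ converge to the same expression with $y=1$, and the odd ones converge to zero.

These limits are realised on a random rooted tree $(T,o)$ with vertex set $V$. Its vertices have two types, \textit{rows} and \textit{columns}, and its edges have $d$ colours. The root is a row with probability $y/(1+y)$. Independently for each vertex and each colour $i$, a row has Poisson$(\lambda_i)$ children and a column has Poisson$(y\lambda_i)$ children, of the opposite type, joined to it by edges of colour $i$.

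Let $a_i$ be the adjacency operator of colour $i$ on $\ell^2(V)$, and let $\varpi$ be the projection onto the rows. Then $s_{ij}=\varpi a_ia_j\varpi$ is the limit of $X_iX_j^T$. We define two tracial von Neumann algebras (see Section \ref{prelim} for details):
\begin{align*}
\cS&=W^*(s_{ij}:1\le i,j\le d), & \varphi(x)&=\E[x(o,o)\mid o\text{ is a row}],\\
\cW&=W^*(a_1,\dots,a_d)\ \text{ with } y=1, & \varphi(x)&=\E[x(o,o)].
\end{align*}
Thus $\cS$ belongs to the matrices $X_iX_j^T$, and $\cW$ belongs to the matrices $A_i$.

\medskip
\noindent\textbf{Assumption A.} We have $d\ge2$ and $y(\lambda_1+\dots+\lambda_{d-1})^2>1$.
\medskip

Let $(\alpha,\alpha')$ be the smallest non-negative solution of $\alpha=e^{-\lambda(1-\alpha')}$, $\alpha'=e^{-y\lambda(1-\alpha)}$. These are the probabilities that $T$ is finite when the root is a row and a column, respectively. Put
\[
\chi(y,\lambda)=\lambda(1-\alpha\alpha')-(1-\alpha)-\frac{1-\alpha'}{y}.
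\]
This is the excess of edges over vertices in the giant component, per row. Write $\chi(\cS)=\chi(y,\lambda)$ and $\chi(\cW)=\frac12\chi(1,\lambda)$. Recall that a \textit{Cartan subalgebra} of a II$_1$ factor is a maximal abelian subalgebra whose unitary normaliser generates the factor.

\begin{theorem}\label{main}
Let $(\cP,\varphi)$ be $\cS$ or $\cW$, and suppose Assumption A holds.
\begin{enumerate}
\item[(a)] There is a non-zero central projection $z\in\cP$ such that $\cP(1-z)$ is of type I and $\cP z$ is a II$_1$ factor.
\item[(b)] The factor $\cP z$ is not amenable. It has a Cartan subalgebra, and any two of its Cartan subalgebras are unitarily conjugate.
\item[(c)] Let $(\cP',\varphi',z')$ come from a second model, of either kind, that satisfies Assumption A. If $q\in\cP z$ and $q'\in\cP'z'$ are non-zero projections and $q\cP q\cong q'\cP'q'$, then
\[
\frac{\chi(\cP)}{\varphi(q)}=\frac{\chi(\cP')}{\varphi'(q')}.
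\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Suppose that all models below satisfy Assumption A.
\begin{enumerate}
\item[(i)] The factor $\cP z$ is not an interpolated free group factor, and its fundamental group is trivial.
\item[(ii)] If two models of the same kind, with the same $y$, have algebras that are isomorphic by a trace preserving map, then they have the same $\lambda_1+\dots+\lambda_d$.
\item[(iii)] Fix the kind of model, $y$, and a common value of the $\lambda_i$. Then $(\cP,\varphi)$ determines $d$. Each isomorphism class of the factors $\cP z$ occurs for only finitely many $d$.
\end{enumerate}
\end{cor}

The probabilistic core of the proof gives the following statement about a single realisation of the tree. A closed subspace is called \textit{invariant} if it is invariant under all the unitaries $e^{\mathrm ita_i}$.

\begin{theorem}\label{irr}
Suppose Assumption A holds. Almost surely on the event that $T$ is infinite, $\ell^2(V)=H\oplus K$, where $H$ is an infinite-dimensional irreducible invariant subspace and $K$ is the closed span of the finite-dimensional invariant subspaces.
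\end{theorem}

\begin{remark}
If $y\lambda^2\le1$, then $T$ is finite and $\cP$ is of type I. Since the matrices can be reordered, Assumption A says that the union of the graphs stays supercritical when the sparsest one is removed. The range $y(\lambda-\min_i\lambda_i)^2\le1<y\lambda^2$ is not covered. We do not compute $\varphi(z)$, and we do not claim a converse to (c).
\end{remark}

\section{Relation to existing results}

\subsection{\textbf{IID entries}}
The limit found in \cite{V91} persists for entries drawn from a fixed distribution with all moments \cite{Dy}. In that regime the algebra does not depend on the distribution of the entries. By Corollary \ref{cor}, two sparse Bernoulli matrices already give a continuum of different tracial algebras.

\subsection{\textbf{Matrices with exploding moments}}
The LSD of one such matrix was obtained in \cite{Z,BSSS} in the Wigner case and in \cite{BC,No,BS} in the covariance case. The joint moments of independent Wigner matrices of this kind, and their failure to be asymptotically free, are known from \cite{Ry,Ma}. We claim no novelty for \eqref{moments}. The closest structural result is asymptotic freeness over the diagonal \cite{ACDGM}. It describes the algebra obtained after diagonal matrices have been adjoined, whereas Theorem \ref{main} concerns the algebra generated by the matrices themselves.

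\subsection{\textbf{Local limits}}
Spectra of sparse graphs were linked to operators on random trees in \cite{BL}. The algebra $\cM$ of \textit{all} equivariant operators on a unimodular labelled tree \cite{FM,AL} has a Cartan subalgebra by construction. For such algebras, uniqueness and the use of cost as an invariant come from the work of Gaboriau, Hjorth, Popa and Vaes \cite{Ga,Hj,Po1,PV}, and we rely on their theorems.

The existence of a Cartan subalgebra does not pass from $\cM$ to its subalgebras. For example, let $P_1,\dots,P_d$ be independent uniform permutation matrices. The matrices $P_i+P_i^T$ also converge to adjacency operators on a coloured tree, but their limits are free \cite{Ni} and generate $L(\mathbb F_d)$. Our argument uses the irregularity of the Poisson tree, through Salez's description of spectral atoms \cite{Sa}.

\section{Trees, Letters and Words}\label{prelim}

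\noindent\textbf{The ambient algebra}: Give the vertices of $T$ i.i.d.\ uniform marks. The marked tree is unimodular \cite{AL}. Hence moving the root defines a measure preserving equivalence relation $\cR$, and whatever holds almost surely at the root holds almost surely at every vertex. Let $\cM=L(\cR)$. Its elements are the essentially bounded measurable fields of operators on $\ell^2(V)$ that do not depend on the root. Its trace is $\tau(x)=\E\,x(o,o)$. Let $\cD\subset\cM$ be the algebra of diagonal operators.

We let $\cN$ be either $W^*(a_1,\dots,a_d)$ or $W^*(a_1,\dots,a_d,\varpi)$, and all arguments apply to both. The first is $\cW$ when $y=1$. The second is generated by $\varpi$ and the contractions $(1+s_{ii})^{-1/2}\varpi a_i$ from columns to rows, so its corner $\varpi\cN\varpi$ is $\cS$.

Let $G$ be the free group on countably many generators, acting through the unitaries $e^{\mathrm ita_i}$, $t\in\mathbb Q$, and also through $2\varpi-1$ in the second case. From now on, invariant means $G$-invariant. By Kaplansky's density theorem, any given element of $\cN$ almost surely acts on $\ell^2(V)$ as an element of the von Neumann algebra generated by $G$.

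A kernel is \textit{locally finite} if each row and each column has finitely many non-zero entries. The following standard facts are proved in the Appendix.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] Almost surely, the adjacency operator of every subgraph of $T$ is essentially self-adjoint on finitely supported vectors. The operators $s_{ij}$ and $a_i$ have the limiting moments given in Section 2, and the joint moments of its generators determine $(\cN,\tau)$.
\item[(ii)] The equivariant locally finite kernels whose closures are affiliated with $\cN$ form a $*$-algebra. If $x$ is a symmetric element of it, then $x$ is essentially self-adjoint, and the projection onto $\{\xi\in\ell^2(V):x\xi=0\}$ lies in $\cN$.
\item[(iii)] Let $y\lambda^2>1$. On infinite trees $\cR$ is ergodic, and
\[
\beta:=\E\big[\tfrac12\deg o-1;\ |V|=\infty\big]=\frac{y}{1+y}\,\chi(y,\lambda).
\]
In this range $\chi(y,\lambda)$ is positive, strictly increasing in $\lambda$, and unbounded.
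\end{enumerate}
\end{lemma}

\noindent\textbf{Clusters}: Put $a=a_1+\dots+a_{d-1}$ and $b=a_d$, so that every edge is an $a$-edge or a $b$-edge. A \textit{cluster} is a connected component of the graph of $a$-edges. The cluster $F$ of the root is a unimodular two-type Poisson Galton--Watson tree. By Assumption A, its growth rate $\rho=(\lambda_1+\dots+\lambda_{d-1})\sqrt y$ exceeds one. Conditioned on being finite it is subcritical, so for some $\kappa>0$,
\begin{equation}\label{tail}
\PP(|F|=s)\le Ce^{-3\kappa s}\qquad(s\ge1).
\end{equation}
Here and below, $c$ and $C$ denote positive constants that depend only on $y$ and the $\lambda_i$.

\medskip
\noindent\textbf{Letters}: For $\theta>0$, define an element of $\cN$ by
\[
\sigma_\theta=\mathbf 1_{\{\theta\}}(a)-\mathbf 1_{\{-\theta\}}(a).
\]
The \textit{letters} are $b$, the odd powers of $a$, and the $\sigma_\theta$. Those other than $b$ are called \textit{$a$-letters}. Each letter has a real symmetric kernel. An $a$-letter is an odd function of $a$. Hence its $(u,v)$ entry vanishes unless $u$ and $v$ lie in one cluster at odd distance, and the entry depends only on that cluster.

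For a letter $x$, put
\[
m(x)=\max\E\,\#\{u:x(u,o)\ne0\},\qquad
m'(x)=\max\E\,\#\{v:x(u,o)x(u,v)\ne0\text{ for some }u\}.
\]
In both cases the maximum is over the two types of the root.

\medskip
\noindent\textbf{Words and paths}: A \textit{word} is a finite or infinite sequence $w=(x_1,x_2,\dots)$ with $a$-letters in the odd positions and $b$ in the even positions. A \textit{$w$-path} is a sequence $v_0,v_1,\dots$ of vertices with $x_j(v_j,v_{j-1})\ne0$ for every $j$. For a word of length $k$, put $x_w=x_k\cdots x_1$.

\medskip
\noindent\textbf{Observation 1}: The steps of a path are non-empty segments of alternating colours. So they join up to a geodesic, and its interior vertices $v_1,v_2,\dots$ are exactly the points where the geodesic changes between $a$-edges and $b$-edges. There is therefore at most one $w$-path from $v$ to $u$, and $x_w(u,v)\ne0$ if and only if there is one. Moreover, each step of a path from the root uses a new cluster, or the $b$-edges at a new vertex. Given the type of the current vertex, these are independent of what the earlier steps used. In particular, the expected number of $w$-paths from $o$ is at most $\prod_jm(x_j)$.

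\medskip
We shall choose an odd integer $r$, a finite set $\Theta\subset(0,\infty)$ and a number $\theta_0>0$. A word is \textit{admissible} if it has the form
\begin{equation}\label{adm}
(\sigma_{\theta_0},\ b,a^r,b,\sigma_{\theta_1},\ b,a^r,b,\sigma_{\theta_2},\ \dots),\qquad\theta_1,\theta_2,\ldots\in\Theta,
\end{equation}
or is an initial segment of such a word. Let $W$ be the set of admissible words of finite odd length, and let $W_k$ be the finite set of those of length at most $k$.

\begin{definition}
Two vertices are \textit{partners} if, for some $w\in W$, they start $w$-paths with a common endpoint. Let $\Pi(v)$ consist of $v$ and its partners.

A step from $u$ to $v$ \textit{carries} $\theta\in\Theta$ if $\sigma_\theta(v,u)\ne0$. A step with letter $a^r$ is \textit{clean} if it carries no element of $\Theta$. A step with letter $\sigma_\theta$, $\theta\in\Theta$, is clean if it carries only $\theta$. All $b$-steps are clean.

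A vertex $v$ is \textit{good} if $\Pi(v)=\{v\}$ and $v$ starts an infinite path, for an admissible word, in which every step after the first is clean.
\end{definition}

\noindent\textbf{Observation 2}: Let $v'\ne v$ be a partner of $v$, with paths $(v_j)$ and $(v'_j)$. Let $j$ be the first time at which $v_j=v_j'$. Since $v'_{j-1}\ne v_{j-1}$, the backward path $v'_{j-1},\dots,v'_0$ moves away from $v$, through clusters and edges that the first $j$ steps from $v$ have not used. It follows that the goodness of $v$ depends only on the part of the tree reached from $v$ through its $a$-edges. Also, words in $W$ have odd length, so every vertex on their paths has an $a$-edge. Hence goodness is not affected by cutting $b$-edges that have an endpoint with no $a$-edge.

\section{Proofs}

For a tree and a real number $\theta$, let $U_\theta$ be the set of vertices at which some square summable $\theta$-eigenvector of the adjacency operator is non-zero. Let $\partial U_\theta$ be the set of vertices outside $U_\theta$ that have a neighbour in it.

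\begin{lemma}[Salez \cite{Sa}]\label{salez}
In a unimodular random tree of finite mean degree, the components of $U_\theta$ are almost surely finite. The expected spectral measure gives $\{\theta\}$ the mass
\[
\PP(o\in U_\theta)-\tfrac12\E[\deg_{U_\theta}(o);\,o\in U_\theta]-\PP(o\in\partial U_\theta).
\]
\end{lemma}

We apply this to $F$. Let $f_\theta$ be the larger of the two conditional probabilities of $\{o\in U_\theta\}$ given the type of $o$. Let $s(\theta)$ be the least number of vertices in a finite tree that has eigenvalue $\theta$. Put $\Lambda=\lambda\max(1,y)$ and
\[
\Gamma_\theta=\sum_{s\ge1}s\,e^{\Lambda^2f_\theta s}\,\PP(|F|=s,\ \theta\in\spec F).
\]

\begin{lemma}\label{rare}
There is $s_0$ such that, whenever $\theta>0$ and $s_0\le s(\theta)<\infty$, we have $\Lambda^2f_\theta\le\kappa$ and
\[
\max\{f_\theta,\ m(\sigma_\theta),\ m'(\sigma_\theta)\}\le C\,\Gamma_\theta,\qquad \Gamma_\theta\le Ce^{-\kappa s(\theta)}.
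\]
Moreover, $\sigma_\theta$ is almost surely locally finite, with algebraic entries.
\end{lemma}

\begin{proof}
Write $U=U_\theta$ and $f=f_\theta$. For an edge $uv$ of $F$, let the branch $F_{u\to v}$ be the component of $v$ in $F-u$, rooted at $v$. Call a rooted tree \textit{resonant} if its root lies in its own set $U_\theta$.

If $u\notin U$, then eigenvectors of $F$ restrict to eigenvectors of each branch $F_{u\to v}$. So $U\cap F_{u\to v}$ is contained in the set $U_\theta$ of that branch. If $u\in\partial U$, then the eigenvalue equation at $u$ shows that $u$ has at least two neighbours in $U$.

Conversely, let $F_{u\to v}$ be resonant. Take an eigenvector $\xi$ of this branch with $\xi(v)=1$, and extend it by zero. Then $(a-\theta)\xi=\delta_u$, so $u\notin U$. If two branches at $u$ are resonant, the difference of the two vectors is an eigenvector of $F$, and so $u\in\partial U$.

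The number of resonant branches at $o$ is Poisson, so $\PP(o\in\partial U)\ge cf^2$. Every component of $U$ is a finite tree with eigenvalue $\theta$. By mass transport, the first two terms in Lemma \ref{salez} add up to $\E[|L|^{-1};o\in U]$, where $L$ is the component of $o$ in $U$. The mass of $\{\theta\}$ is non-negative, so $cf^2\le f/s(\theta)$. Thus $\Lambda^2f\le\kappa$ when $s_0$ is large, and \eqref{tail} gives the bound on $\Gamma_\theta$.

Join two vertices of $U$ if their distance is at most two, and call the resulting components \textit{blocks}. Each eigenvalue equation involves at most one block. So the restriction of an eigenvector to a block is an eigenvector, and $\mathbf 1_{\{\theta\}}(a)$ is block diagonal. Conjugation by $2\varpi-1$ exchanges $\theta$ and $-\theta$, so $\sigma_\theta$ is block diagonal too.

Let $n_h(F)$ count the vertices of the block of $o$ within distance $h$ of $o$, with $n_h(F)=0$ if $o\notin U$. Let $\bar n_h<\infty$ be the larger of its two conditional means. On the event $o\in U$,
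\[
n_h(F)\le|L|+\sum_{u}\ \sum_{v\text{ child of }u}n_h(F_{u\to v}),
\]
where $u$ runs over the vertices outside $L$ that are adjacent to $L$. Each such $u$ has a child with a resonant branch.

A given vertex has a child with a resonant branch with probability at most $\Lambda f$. Fix a rooted typed tree with $s$ vertices. Consider its copies $L\ni o$ in $F$ such that every outside neighbour has such a child. By the Mecke formula for Poisson processes, their expected number is at most $e^{\Lambda^2fs}$ times the probability that $F$ is this tree. Sum over the trees with eigenvalue $\theta$, and apply the Mecke formula once more to the pair $(u,v)$. This gives
\[
\bar n_h\le C\,\Gamma_\theta\,(1+\Lambda^2\bar n_h).
\]
For large $s_0$, it follows that $\bar n_h\le2C\Gamma_\theta$ for all $h$. Each of $f$, $m(\sigma_\theta)$ and $m'(\sigma_\theta)$ is at most $\sup_h\bar n_h$.

In particular the blocks are finite. On a block, $\mathbf 1_{\{\theta\}}(a)$ projects onto the solutions of a finite linear system over $\mathbb Q(\theta)$, so its entries are algebraic.
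\end{proof}

We next choose an alphabet that is large enough for paths to continue forever, but in which two independent paths rarely read the same word.

\begin{lemma}\label{alphabet}
There are an odd integer $r$ and a finite set $\Theta$, whose elements satisfy the hypotheses of Lemma \ref{rare}, with the following two properties. First,
\begin{equation}\label{eta}
\eta:=m(b)^4\,m(a^r)^2\sum_{\theta\in\Theta}m(\sigma_\theta)^2<1.
\end{equation}
Second, from a root of either type, the expected number of vertices reached by four clean steps with letters $(b,a^r,b,\sigma_\theta)$, $\theta\in\Theta$, is at least $2$.
\end{lemma}

\begin{proof}
Let $N$ be a large integer.

\step1 We construct $2^N$ distinct eigenvalues. For $\varepsilon\in\{0,1\}^N$, take a line $v_0,\dots,v_{N+1}$. Attach nine leaves to $v_0$, and attach $\varepsilon_j$ leaves to $v_j$ for $1\le j\le N$. Let $\theta>3$ be the largest eigenvalue of this tree and $\psi$ its positive eigenvector. With $\gamma_j=\theta\psi(v_j)/\psi(v_{j-1})$, the eigenvalue equations become
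\[
\gamma_1=\theta^2-9,\qquad \gamma_j=\frac{\theta^2}{\theta^2-\varepsilon_j-\gamma_{j+1}}\quad(1\le j\le N),\qquad\gamma_{N+1}=1 .
\]
Backward induction gives $\gamma_j\in[1,2)$. Hence $\theta$ and $\gamma_j$ determine both $\varepsilon_j$ and $\gamma_{j+1}$, and so $\theta$ determines $\varepsilon$. These trees have bounded degrees and at most $2N+11$ vertices. So $F$ is isomorphic to any one of them with probability at least $e^{-C_1N}$, for some constant $C_1$.

\step2 We select $\Theta$. Discard the eigenvalues with $s(\theta)\le\sqrt N$, of which there are at most $e^{C\sqrt N}$. Let $\ell=C_2N$, where $C_2$ is a large integer constant, and put
\[
g_\theta=\PP(|F|\le\ell,\ \theta\in\spec F)\ge e^{-C_1N}.
\]
By Lemma \ref{rare}, $f_\theta\ell\to0$ uniformly in the remaining $\theta$. By \eqref{tail}, the terms of $\Gamma_\theta$ with $s>\ell$ contribute at most $e^{-C_1N}$. Hence $\Gamma_\theta\le3\ell g_\theta$.

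By the pigeonhole principle, there are a number $g$ and a set $\Theta'$ of $J\ge c2^N/N$ of these eigenvalues such that $g\le g_\theta\le2g$ on $\Theta'$. A tree with at most $\ell$ vertices has at most $\ell$ eigenvalues, so
\begin{equation}\label{Jg}
Jg\le\ell\,\PP(\sqrt N<|F|\le\ell)\le C\ell e^{-3\kappa\sqrt N}.
\end{equation}

Keep each element of $\Theta'$ independently with probability $1/\ell$. If a tree has $j\le\ell$ distinct eigenvalues in $\Theta'$, exactly one of them is kept with probability at least $j/(3\ell)$. So there is a set $\Theta\subset\Theta'$ with
\[
\PP\big(|F|\le\ell,\ |\Theta\cap\spec F|=1\big)\ge\frac{Jg}{3\ell}.
\]
Such a cluster contains a row and a column joined by a clean $\sigma_\theta$-step. The root is uniformly distributed in a finite cluster. Thus, from a root of either type, the expected number of clean $\sigma_\theta$-steps with $\theta\in\Theta$ is at least $Jg/(3\ell^2)$. On the other hand,
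\[
\sum_{\theta\in\Theta}m(\sigma_\theta)^2\le CJ\ell^2g^2,\qquad
\sum_{\theta\in\Theta}f_\theta\le C\ell Jg\longrightarrow0,
\]
where the convergence follows from \eqref{Jg}.

\step3 We select $r$. Let $Z_r$ be the size of generation $r$ of $F$. For either type of root, $\E Z_r\ge c\rho^r$ and $\E Z_r^2\le C\rho^{2r}$. Also $m(a^r)\le C\rho^r$. If $o$ lies in no $U_\theta$ with $\theta\in\Theta$, then all $a^r$-steps from $o$ are clean. By the Cauchy--Schwarz inequality, for large $N$ the expected number of clean $a^r$-steps is at least $c\rho^r$, uniformly in odd $r$.

By Observation 1, the mean in the second assertion is at least $c\rho^rJg/\ell^2$. Let $r$ be the least odd integer for which this bound is at least $2$. Then $\rho^r\le C\ell^2/(Jg)$, and so $\eta\le C\ell^6/J$. This is less than one for large $N$.
\end{proof}

Fix $r$ and $\Theta$ as in Lemma \ref{alphabet}.

\begin{lemma}\label{good}
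The number $\theta_0$ can be chosen so that Lemma \ref{rare} applies to it, every $\Pi(v)$ is almost surely finite, and a root of either type is good with positive probability.
\end{lemma}

\begin{proof}
Take $\theta_0=\sqrt D$, where $D$ is a large integer. A tree with $s$ vertices has no eigenvalue above $\sqrt{s-1}$, and the star attains this bound. So $s(\theta_0)=D+1$, and $m(\sigma_{\theta_0})\to0$ as $D\to\infty$.

Count the partners of $o$ according to the time $j$ at which the two paths merge. Observations 1 and 2 give
\[
\E\,|\Pi(o)\setminus\{o\}|\le m'(\sigma_{\theta_0})+C_*\,m(\sigma_{\theta_0})^2,\qquad
C_*=\sum_{j\ge2}\ \sum_{(x_1,\dots,x_j)}m'(x_j)\prod_{i=2}^{j-1}m(x_i)^2 .
\]
The inner sum is over admissible words of length $j$. By \eqref{eta}, $C_*$ is finite, and it does not depend on $D$. So the sets $\Pi(v)$ are finite.

Now condition on the following event of positive probability. The cluster $F$ is a star with centre $o$ and $D$ leaves, and no leaf has a $b$-edge, except possibly the leaf $u$ with the smallest mark. On this star $\sigma_{\theta_0}=a/\sqrt D$, so no partner merges at time $1$. Every longer path from $o$ passes through $u$. The conditional expected number of partners other than $o$ is therefore at most $C_*m(\sigma_{\theta_0})$.

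The clean continuations from $u$, taken four steps at a time, form a Galton--Watson process with mean at least $2$. Its survival probability is positive and does not depend on $D$. Choose $D$ so that this probability exceeds $C_*m(\sigma_{\theta_0})$ for both types of root.
\end{proof}

We now turn paths into projections. For $w\in W$, put $h_w=x_w^*x_w$. This is a locally finite symmetric kernel with algebraic entries, and
\begin{equation}\label{supp}
h_w(u,v)=0\quad\text{unless }v\in\Pi(u).
\end{equation}
Let $\mathbb A$ be the set of real algebraic numbers. For $t\in\mathbb A^{W_k}$, let $P_k(t)$ be the projection onto
\[
\{\xi\in\ell^2(V):h_w\xi=t(w)\xi\text{ for all }w\in W_k\}.
\]
By Lemma \ref{basic}(ii), these projections lie in $\cN$. For fixed $k$ they are countably many and mutually orthogonal. The sums $\sum_tP_k(t)$ decrease, as $k\to\infty$, to a projection $e_1\in\cN$ that commutes with every $P_k(t)$. For $t\in\mathbb A^W$, let $E_t$ be the corresponding joint eigenspace of all the $h_w$.

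\begin{lemma}\label{eigen}
Almost surely the following hold.
\begin{enumerate}
\item[(i)] The range of $e_1$ is the orthogonal sum of the spaces $E_t$, $t\in\mathbb A^W$.
\item[(ii)] For every good vertex $v$, one of these spaces equals $\mathbb C\delta_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a vertex $u$. Let $L_u$ be the linear span of the functions $w\mapsto h_w(u,v)$ on $W$, for $v\in\Pi(u)$. It is finite-dimensional, so restriction to $W_{k_0}$ is injective on $L_u$ for some $k_0$.

Suppose $P_k(t)\delta_u\ne0$. Then the range of $P_k(t)$ contains a vector $\xi$ with $\xi(u)=1$. By \eqref{supp},
\[
t(w)=\sum_{v\in\Pi(u)}h_w(u,v)\xi(v)\qquad(w\in W_k).
\]
So $t$ is the restriction of an element of $L_u$. Hence each $t_0\in\mathbb A^{W_{k_0}}$ has, for each $k\ge k_0$, at most one extension $t_k$ with $P_k(t_k)\delta_u\ne0$. Therefore $e_1P_{k_0}(t_0)\delta_u$ is either zero or equal to $\lim_kP_k(t_k)\delta_u$, and this limit lies in a single $E_t$. Summing over $t_0$ shows that $e_1\delta_u\in\bigoplus_tE_t$. Conversely, every $E_t$ lies in the range of $e_1$ by definition.

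(ii) We first note two almost sure facts.

First, no vertex starts an infinite path whose word is admissible and eventually periodic. Indeed, there are countably many such words. For each of them, \eqref{eta} bounds the expected number of paths with $4k+1$ steps from $o$ by $m(\sigma_{\theta_0})\eta^{k/2}$.

Second, two infinite paths with the same admissible word converge to the same end of $T$. Otherwise, from some time $4j+1$ onwards, both move away from $o$ inside the descendant trees of two vertices, and these descendant trees are disjoint. Disjoint descendant trees are independent given the types of their roots. By Observation 1, the expected number of pairs of descending paths in them that read the same next $4k$ letters is at most $\eta^k$. This tends to zero, and there are countably many pairs of vertices.

Let $v$ be good. By \eqref{supp}, $\delta_v\in E_t$, where $t(w)=\|x_w\delta_v\|^2$. By Observation 1, $t(w)>0$ whenever $v$ starts a $w$-path. Let $(v_j)$ be an infinite path as in the definition of goodness, and let $\omega$ be its word.

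Suppose that $\xi\in E_t$ and $\xi(u)\ne0$ for some $u\ne v$. Then $(h_w\xi)(u)\ne0$ for every initial segment $w\in W$ of $\omega$, so $u$ starts a $w$-path. By K\"onig's lemma, $u$ starts an infinite $\omega$-path $(u_j)$. By the second fact and Observation 1, there is an even integer $i$ such that $v_j=u_{j+i}$ for all large $j$. There are three cases.
\begin{itemize}
\item If $i=0$, then $u$ is a partner of $v$. This contradicts goodness.
\item If $i\equiv2\pmod4$, then late $a^r$-steps of $(v_j)$ carry elements of $\Theta$. This contradicts cleanness.
\item If $i\equiv0\pmod 4$ and $i\ne0$, then, in the notation of \eqref{adm}, a late step of $(v_j)$ with letter $\sigma_{\theta_k}$ also carries $\theta_{k+i/4}$. Cleanness gives $\theta_k=\theta_{k+i/4}$ for all large $k$. This contradicts the first fact.
\end{itemize}
Hence $E_t=\mathbb C\delta_v$.
\end{proof}

The last lemma will let us pass from the rare good vertices to the whole tree. It is similar in spirit to cyclicity results for Anderson type operators \cite{JL}. Call a vector \textit{weakly mixing} if it is orthogonal to every finite-dimensional invariant subspace.

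\begin{lemma}\label{sample}
Let a countable group $G$ act unitarily on $\ell^2(I)$, where $I$ is countable. Let $Z\subset I$ contain the points of $I$ independently, each with probability at least $\epsilon>0$. Almost surely, every weakly mixing vector $\xi$ satisfies
\[
\sup_{g\in G}\|\mathbf 1_Z\,g\xi\|\ge\sqrt\epsilon\,\|\xi\|.
\]
\end{lemma}

\begin{proof}
Fix a weakly mixing $\xi$. By the standard characterisation of weak mixing \cite{BR}, there are $g_k\in G$ with $g_k\xi\to0$ weakly. The random variable $\limsup_k\|\mathbf 1_Zg_k\xi\|^2$ does not change when finitely many points of $Z$ are changed. By Kolmogorov's zero--one law it is constant. By the reverse Fatou lemma, the constant is at least $\epsilon\|\xi\|^2$. So the inequality holds almost surely on a countable dense set of weakly mixing vectors. Both sides are continuous in $\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{irr}}

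Let $H$ be the closed invariant subspace generated by the vectors $\delta_v$ with $v$ good, and let $K=H^\perp$. If $T$ is finite, then $H=0$. By Lemma \ref{good} and ergodicity, almost every infinite $T$ has a good vertex.

\step1 We show that $H$ is irreducible. Let $v$ be good. By Lemma \ref{eigen}(ii), the projection onto $\mathbb C\delta_v$ is a decreasing limit of projections $P_k(t)$. So it lies in the von Neumann algebra generated by $G$ on $\ell^2(V)$. Every closed invariant subspace therefore either contains $\delta_v$ or is orthogonal to it. Hence the cyclic subspace $H_v$ of $\delta_v$ is irreducible.

For any vertex $u$, take the monomial in $a_1,\dots,a_d$ that reads the colours of the geodesic from $v$ to $u$. It sends $\delta_v$ to a finitely supported vector of $H_v$ that is non-zero at $u$. Thus $H_v$ is infinite-dimensional, and it contains $\delta_u$ for every good $u$. So $H=H_v$.

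\step2 We find an independent random set on which $K$ vanishes. A \textit{$b$-branch at $u$} is the descendant tree of a child $u'$ joined to $u$ by a $b$-edge. Let the \textit{absorbing} branches be the smallest class of $b$-branches that is closed under the following rule. The branch with top vertex $u'$ is absorbing if
\begin{itemize}
\item $u'$ has no $a$-edge,
\item $u'$ has a good child $v$, and
\item all other $b$-branches at $u'$, and all $b$-branches at $v$, are absorbing.
\end{itemize}
By Observation 2, this is a property of the branch alone. By Lemma \ref{good}, it has positive probability for either type of $u$, because the last condition can hold vacuously.

For an absorbing branch, both $\delta_{u'}$ and $\delta_u$ lie in $H$. This follows by induction on the rule. We know that $\delta_v\in H$. The vector $b\delta_v$ is $\delta_{u'}$ plus the indicators of top vertices of smaller absorbing branches, so $\delta_{u'}\in H$. Similarly $b\delta_{u'}$ is $\delta_u+\delta_v$ plus such indicators, so $\delta_u\in H$.

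Let $T^-$ be obtained from $T$ by deleting all absorbing branches; we call this \textit{pruning}. Let $Z$ be the set of vertices of $T^-$ at which a branch was deleted. By Observation 2, pruning does not change the goodness of the remaining vertices. So a $b$-branch is absorbing if and only if, after its own sub-branches have been pruned, its top vertex has no $a$-edge and has exactly one child, which is good and has no $b$-branch. In other words, being absorbing is a function of the pruned branch.

By Poisson splitting, given the type of $o$, the absorbing branches at $o$ are independent of the other branches at $o$, and hence of $T^-$. By the previous paragraph, conditioning one of the other branches on not being absorbing does not alter its conditional law given its pruned version. Induction on the depth now shows that, given $T^-$, the numbers of branches deleted at its vertices are independent Poisson variables. Their means are positive and depend only on the types. So Lemma \ref{sample} applies to $Z$, conditionally on $T^-$.

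\step3 We identify $K$. By Lemma \ref{basic}(i), the adjacency operators $a_i^-$ of $T^-$ are self-adjoint, so they define an action of $G$ on $\ell^2(T^-)$. Let $R:K\to\ell^2(T^-)$ be restriction. Vectors of $K$ vanish at the top vertices of the deleted branches. Therefore $Ra_i\xi=a_i^-R\xi$ pointwise for every $\xi\in K$ in the domain of $a_i$. Essential self-adjointness puts $R\xi$ in the domain of $a_i^-$. Hence $R$ intertwines the resolvents, and so it intertwines the two actions of $G$.

Let $K_0$ be the space of weakly mixing vectors in $K$. It depends measurably on $T$, being the common kernel of the $G$-invariant Hilbert--Schmidt operators on $K$. An intertwiner maps weakly mixing vectors to weakly mixing vectors. So $RK_0$ is an invariant space of weakly mixing vectors, all of which vanish on $Z$. Lemma \ref{sample} gives $RK_0=0$.

In particular $K_0$ almost surely vanishes at the root. Since $K_0$ does not depend on the root, it vanishes at every vertex. So $K$ is the closed span of its finite-dimensional invariant subspaces. Every finite-dimensional invariant subspace is orthogonal to $H$, by Step 1. \qed

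\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

We use the following results. All algebras have separable predual, and $E_{\cA}$ denotes the trace preserving conditional expectation onto $\cA$. Equivalence relations are countable and preserve a probability measure, and restrictions carry the normalised measure. A \textit{treeing} is a measurable choice of a tree on each class, and its cost is half its mean degree. The relation associated with a Cartan subalgebra $\cA$ in \cite{FM} is denoted by $\cR_{\cA}$.

\begin{enumerate}
\item[(R1)] \cite{Ga} The cost of a relation equals the cost of any treeing of it. If $\cR$ is ergodic and $\PP(Y)>0$, then $\cR$ is treeable if and only if $\cR|_Y$ is, and $\PP(Y)(\operatorname{cost}(\cR|_Y)-1)=\operatorname{cost}(\cR)-1$.
\item[(R2)] \cite{Hj} An ergodic treeable relation of integer cost $k$ is generated by a free action of $\mathbb F_k$.
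\item[(R3)] \cite{PS,Mu} Let $\cA=L^\infty(\Omega)$ be maximal abelian in a II$_1$ factor. For $x$ in the factor, define measures $\nu^x_s$ on $\Omega$ by $\int f\,d\nu_s^x=E_{\cA}(x^*fx)(s)$. If, for every $x$, the measure $\nu_s^x$ is purely atomic for almost every $s$, then $\cA$ is a Cartan subalgebra.
\item[(R4)] \cite{Po1,Po2} If two Cartan subalgebras $\cA_1,\cA$ of a II$_1$ factor are not unitarily conjugate, then there are unitaries $u_j\in\cA_1$ with $\|E_{\cA}(xu_jx')\|_2\to0$ for all $x,x'$ in the factor.
\item[(R5)] \cite{PV} Suppose that an abelian subalgebra of $L^\infty(Y)\rtimes\mathbb F_k$ contains unitaries $u_j$ with $\|E_{L^\infty(Y)}(xu_jx')\|_2\to0$ for all $x,x'$. Then its normaliser generates an amenable algebra.
\item[(R6)] \cite{CFW} If $\cA$ is a Cartan subalgebra of an amenable II$_1$ factor, then $\cR_{\cA}$ is hyperfinite.
\end{enumerate}

The edges of $T$ form a treeing of $\cR$. By (R1) and Lemma \ref{basic}(iii), for every set $Y$ of infinite rooted trees with $\PP(Y)>0$,
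\begin{equation}\label{cost}
\cR|_Y\text{ is ergodic and treeable, with cost }1+\beta/\PP(Y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We work with $\cN$, and pass to $\cS$ and $\cW$ at the end.

\step1 We find the factor. Let $z\in\cM$ be the projection onto $H$. It commutes with $\cN$. For $k\ge1$, let $z_k$ be the projection onto the common kernel of the elements
\[
\sum_{\pi\in\mathfrak S_{2k}}\operatorname{sgn}(\pi)\,g_{\pi(1)}\cdots g_{\pi(2k)}\,g_0,\qquad g_0,\dots,g_{2k}\in G .
\]
This is a central projection of $\cN$. The algebra $\cN z_k$ satisfies the standard polynomial identity of degree $2k$, so it is of type I.

By the Amitsur--Levitzki theorem, the range of $z_k$ contains every invariant subspace of dimension at most $k$. It is orthogonal to $H$, because $G$ generates $B(H)$, which satisfies no such identity. Theorem \ref{irr} now gives $1-z=\sup_kz_k$. So $z$ is central in $\cN$, and $\cN(1-z)$ is of type I.

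An element of $\cN'\cap z\cM z$ acts on $H$ as a scalar, and this scalar is constant by ergodicity. Hence $\cN z$ is a finite factor. It is infinite-dimensional, so it is of type II$_1$.

\step2 We construct a maximal abelian subalgebra. Put $e_2=e_1z$, and let $\cB$ be the abelian algebra generated by the projections $P_k(t)e_2$. By Lemma \ref{eigen}(i), the range of $e_2$ is the sum of the joint eigenspaces $E_t\cap H$ of $\cB$. The conditional expectation of $e_2\cM e_2$ onto the commutant of $\cB$ is
\[
\Phi(x)=\lim_{k\to\infty}\sum_tP_k(t)\,x\,P_k(t).
\]
It acts on each $E_t\cap H$ as the compression of $x$. It maps $e_2\cN e_2$ onto $\cQ=\cB'\cap e_2\cN e_2$, and the elements $\Phi(e_2ge_2)$, $g\in G$, generate $\cQ$. Since $H$ is irreducible, these elements act irreducibly on each $E_t\cap H$.

Let $e$ be the largest central projection of $\cQ$ such that $\cQ e$ is abelian. It is the common kernel of the commutator ideal. So its range is the sum of the \textit{one-dimensional} spaces $E_t\cap H$. We write $\psi,\psi'$ for unit vectors spanning these lines. Put
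\[
\cA=\cQ e,\qquad\tA=(\cB e)'\cap e\cM e .
\]
The algebra $\tA$ consists of all elements of $e\cM e$ that are diagonal in the basis $\{\psi\}$. Therefore $\tA=\cA'\cap e\cM e$ is maximal abelian in $e\cM e$, and $\cA=\tA\cap\cN$ is maximal abelian in $e\cN e$. Moreover,
\begin{equation}\label{square}
E_{\tA}(x)=E_{\cA}(x)\quad\text{and}\quad E_{\cA}(x)\psi=\langle\psi,x\psi\rangle\psi\qquad(x\in e\cN e).
\end{equation}

Let $Y_0$ be the event that the root is good, and let $e_0=\mathbf 1_{Y_0}\in\cD$. By Lemmas \ref{good} and \ref{eigen}(ii), we have $0\ne e_0\le e$ and $\tA e_0=\cD e_0$.

\step3 We show that $\cA$ is a Cartan subalgebra of $e\cN e$. Write $\cA=L^\infty(\Omega)$, with $\Omega$ compact and metrisable. Each $\psi$ defines a character of $C(\Omega)$, that is, a point $s(\psi)\in\Omega$. Any given bounded Borel function on $\Omega$ almost surely acts on every $\psi$ by its value at $s(\psi)$.

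Fix $x\in e\cN e$. Apply \eqref{square} to $x^*fx$, for $f$ in a countable dense subset of $C(\Omega)$. We find that, almost surely, for every $\psi$,
\[
\nu^x_{s(\psi)}=\sum_{\psi'}|\langle\psi',x\psi\rangle|^2\,\delta_{s(\psi')} .
\]
So the indicator of the set of $s$ for which $\nu_s^x$ is not purely atomic annihilates every $\psi$. It is therefore zero in $\cA$, and (R3) applies.

\step4 We compare $\cR_{\cA}$ with $\cR$. The space $eL^2(\cM)e_0$ is the direct integral over $Y_0$ of the ranges of $e$, and $\cD e_0$ acts on it from the right by scalars. For good $o$, the vectors $eg\delta_o$, $g\in G$, are total in the range of $e$. Hence
\begin{equation}\label{dense}
\operatorname{span}(e\cN e\cdot\cD e_0)\text{ is dense in }eL^2(\cM)e_0 .
\end{equation}
The algebra generated by $e\cN e$ and $\tA$ thus contains $e\cM e_0$. Since $e\cM e$ is a factor, this algebra is all of $e\cM e$.

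Take a countable group $\Delta$ of unitaries of $e\cN e$ that normalises $\cA$ and, together with $\cA$, generates $e\cN e$. It also normalises $\tA=\cA'\cap e\cM e$. So $\tA$ is a Cartan subalgebra of $e\cM e$, and $\Delta$ generates both $\cR_{\cA}$ and $\cR_{\tA}$.

The inclusion $\cA\subset\tA$ gives a measure preserving $\Delta$-equivariant map between the underlying spaces. If $u\in\Delta$ acts trivially on $\cA q$, for a projection $q\in\cA$, then $uq\in\cA$ by maximality. So $u$ also acts trivially on $\tA q$. The equivariant map is therefore a bijection on almost every class; we say that $\cR_{\tA}$ is a \textit{class-bijective extension} of $\cR_{\cA}$.

The restriction of $\cR_{\tA}$ to $e_0$ is $\cR|_{Y_0}$. By \eqref{cost} and (R1), for every non-zero projection $q\in\cA$,
\begin{equation}\label{ext}
\cR_{\cA q}\text{ has a treeable class-bijective extension of cost }1+\beta/\tau(q).
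\end{equation}
A class-bijective extension of a hyperfinite relation is hyperfinite, and so has cost at most one. Since $\beta>0$, (R6) shows that $\cN z$ is not amenable.

\step5 We prove uniqueness. Suppose that $\cA_1$ is a Cartan subalgebra of $e\cN e$ that is not unitarily conjugate to $\cA$. Take $u_j\in\cA_1$ as in (R4). For $x,x'\in e\cN e$ and $f,f'\in\cD e_0$, \eqref{square} gives
\[
E_{\cD}(fxu_jx'f')=ff'E_{\cA}(xu_jx')\longrightarrow0 .
\]
Now use \eqref{dense} and the bound $\|E_{\cD}(xu_jx')\|_1\le\|x\|_2\|x'\|_2$. It follows that $E_{\cD}(xu_jx')\to0$ in $L^1$ for all $x\in e_0\cM e$ and $x'\in e\cM e_0$. The sequence is bounded in operator norm, so it also tends to zero in $L^2$.

Choose a non-zero projection $q\in\cA_1$ such that $\tau(q)\le\tau(e_0)$ and $k=1+\beta/\tau(q)$ is an integer. Choose $Y\subset Y_0$ with $\PP(Y)=\tau(q)$, and $v\in e\cM e$ with $v^*v=q$ and $vv^*=\mathbf 1_Y$. By \eqref{cost} and (R2),
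\[
\mathbf 1_Y\cM\mathbf 1_Y=L^\infty(Y)\rtimes\mathbb F_k .
\]
Apply (R5) to $v\cA_1v^*$ and the unitaries $vu_jv^*$. The algebra generated by its normaliser contains $v\cN v^*\cong q\cN q$, which is therefore amenable. This contradicts Step 4.

Existence and uniqueness of Cartan subalgebras are preserved under amplification. So both hold for every non-zero corner of $\cN z$.

\step6 We obtain the invariant. Let $\cN_1,\tau_1,\beta_1$ belong to a second model. Suppose $q\cN q\cong q_1\cN_1q_1$ for non-zero projections $q,q_1$ in the two II$_1$ summands. We claim that
\begin{equation}\label{inv}
\beta/\tau(q)=\beta_1/\tau_1(q_1).
\end{equation}
Replacing $q$ by a small subprojection, and $q_1$ by its image, does not change the ratio of their traces. After unitary conjugations, we may then assume that they lie in the Cartan subalgebras constructed in Step 3. By Step 5, the two associated relations are isomorphic.

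By \eqref{ext}, a single relation thus has treeable class-bijective extensions of costs $1+\beta/\tau(q)$ and $1+\beta_1/\tau_1(q_1)$. Their fibre product, with the relatively independent measure, is a class-bijective extension of both. A treeing lifts to a class-bijective extension without change of cost. So (R1) shows that the two costs are equal, which is \eqref{inv}.

For $\cW$ we have $\cP=\cN$, $\varphi=\tau$ and $\beta=\chi(\cW)$. For $\cS$ we have $\cP=\varpi\cN\varpi$, and the required central projection is $\varpi z$. It is non-zero because good rows exist. In this case $\tau=\frac y{1+y}\varphi$ on $\cP$, so $\beta/\tau(q)=\chi(\cS)/\varphi(q)$. This proves (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Interpolated free group factors have no Cartan subalgebra \cite{V96}. If $q\cP q\cong\cP z$ with $q\le z$, then Theorem \ref{main}(c) gives $\varphi(q)=\varphi(z)$. This proves (i).

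A trace preserving isomorphism maps $z$ to $z'$, so $\varphi(z)=\varphi'(z')$. Theorem \ref{main}(c) then gives $\chi(\cP)=\chi(\cP')$, and (ii) follows from Lemma \ref{basic}(iii).

The first part of (iii) is a special case of (ii). For the second, the isomorphism invariant $\chi(\cP)/\varphi(z)$ is at least $\chi(\cP)$, which tends to infinity with $d$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{basic}]
(i) Expand the trace in \eqref{moments}, and group the circuits by shape. A shape with $j$ distinct coloured edges and $l$ vertices contributes $O(n^{l-1-j})$. We have $l\le j+1$, with equality exactly for closed walks on trees. A tree shape $\pi$ contributes $y^{r(\pi)}\prod_B\lambda_{i(B)}$ in the limit. By the Mecke formula, this is also the expected number of walks of that shape from a row root of $T$. The argument for the $A_i$ is the same.

Let $A=a_1+\dots+a_d$, and let $\zeta$ be a Poisson variable with mean $\Lambda=\lambda\max(1,y)$. Bounding a sum over $SS(2k)$ by the sum over all partitions, we get, for every $s>0$,
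\[
\E\|A^k\delta_o\|^2\le\E\zeta^{2k}\le(2k)!\,s^{-2k}\,\E e^{s\zeta}.
\]
So, almost surely, $\sum_kt^k\|A^k\delta_v\|/k!<\infty$ for all $t$ and $v$. The same bound holds in every subgraph, and Nelson's analytic vector theorem gives essential self-adjointness. The displayed bound also shows that the power series of $e^{\mathrm ita_i}$ converges in $L^k(\cM)$ for every finite $k$. By H\"older's inequality, the joint moments then determine $\tau$ on $G$, and hence they determine $(\cN,\tau)$.

(ii) Let $x$ be an equivariant locally finite kernel. Its closure from the finitely supported vectors and its maximal operator are both closed, densely defined and affiliated with $\cM$. Since $\cM$ is finite, such an operator has no proper closed affiliated extension. So the two coincide, and taking closures is a $*$-homomorphism into the algebra of operators affiliated with $\cM$. The operators affiliated with $\cN$ form a $*$-subalgebra, and their kernel projections lie in $\cN$.

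(iii) Condition on the root being a row. For even $k$, let $M_k$ be the size of generation $k$ divided by $(y\lambda^2)^{k/2}$. It converges in $L^2$ to a limit $M$ that has mean one and is almost surely positive when $T$ is infinite. Let $f$ be a bounded function of a ball of fixed radius around the root. For large even $k$, the Mecke formula gives
\[
\E\Big[f(T,o)\,(y\lambda^2)^{-k/2}\sum_{\operatorname{dist}(o,v)=k}f(T,v)\Big]=\big(\E[fM_k]\big)^2,
\]
because the balls at the two ends of a long path are independent. By mass transport and the Cauchy--Schwarz inequality, both sides are continuous for the $L^2$ norm on functions $f$ with values in $[0,1]$, uniformly in $k$. For an invariant event $Y$, it follows that $\E[\mathbf 1_YM]=(\E[\mathbf 1_YM])^2$. This proves ergodicity.

A tree is finite exactly when both sides of a given edge are finite. Hence
\[
\E[\deg o;\,|V|=\infty]=\frac{2y\lambda}{1+y}(1-\alpha\alpha'),\qquad
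\PP(|V|=\infty)=\frac{y(1-\alpha)+1-\alpha'}{1+y}.
\]
This gives the formula for $\beta$. Differentiating the equations for $\alpha$ and $\alpha'$ yields $\partial_\lambda\chi=(1-\alpha)(1-\alpha')$. This is positive and increasing for $y\lambda^2>1$, and $\chi\to0$ as $y\lambda^2\downarrow1$.
\end{proof}

\end{document}
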